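\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\T}{\top}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Proportional Mean Residual Life Model with Matched Sets under Case-cohort Design: Identification and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proportional mean residual life model is considered for $n$ matched sets of fixed size, each with its own unknown baseline function. Covariates are observed completely or under a case-cohort design. Follow-up is finite, the baselines and intensities obey uniform bounds, and covariate effects are bounded away from zero. Drop-out may depend on the baseline and on earlier events in the set. For a binary exposure with $k$ members in the smaller exposure group, the minimax rate for the regression parameter is shown to be
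\[
n^{-(2^{k-1}-1)/(2^k-1)}.
\]
One-to-many matching does not identify the parameter, while $k=2,3,4$ give $n^{-1/3}$, $n^{-3/7}$ and $n^{-7/15}$. An explicit estimating equation attains the rate. Uniform root-$n$ estimation is impossible at every set size, even when drop-out times are conditionally independent. It becomes possible when $k\ge2$ and nobody drops out, or when the exposure is a dose taking three values within a set.
\end{abstract}

\section{Introduction}

The mean residual life of a survival time $T$ is $\E(T-t\mid T>t)$, the time that a survivor at $t$ can expect to have left. Regression on this scale expresses the effect of an exposure as a change in life expectancy. The best known model is that of Oakes and Dasu \cite{OD},
\begin{equation}\label{od}
m(t\mid Z)=m_0(t)\exp(\beta^\T Z).
\end{equation}
Maguluri and Zhang \cite{MZ} estimated $\beta$ from complete data, and Chen et al.\ \cite{CJLC} added inverse censoring weights. Chen and Cheng \cite{CC} derived martingale equations that need no model for the censoring. Sun and Zhang \cite{SZ} studied transformed versions of (\ref{od}), and Hall and Wellner \cite{HW} reviewed the subject. For costly covariates, Ma, Shi and Zhou \cite{MSZ} adapted the martingale equations to the case-cohort design of Prentice \cite{Pr}. Jin, Zeleniuch-Jacquotte and Liu \cite{JZL} covered general links and nested case-control sampling.

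These methods assume that the whole cohort shares one baseline. Many cohorts consist instead of small matched sets, such as twins, siblings, or workers hired together at one plant. The members of a set share risk factors that are never measured, so each set should be allowed its own baseline. In the Cox model this causes no difficulty. The baselines cancel from the stratified partial likelihood, and pairs already give a root-$n$ estimator \cite{HP}. For (\ref{od}), the closest work that we know is by Huang, Xiang and Ha \cite{HXH}, who multiply a common baseline by a scalar frailty. We know of no earlier result on whether an arbitrary baseline can be eliminated from a small censored set.

This paper determines when that can be done, and at what rate, for the comparison of exposure groups under finite follow-up. We assume uniformly bounded baselines and intensities, and effects bounded away from zero. Censoring is independent in the counting process sense \cite{ABGK}, which is the assumption behind the martingale equations and the stratified Cox score.

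Let $k$ be the number of members outside the largest exposure group of a set. Theorem~\ref{th1} shows that the minimax rate is $n^{-r_k}$, where
\begin{equation}\label{rk}
r_k=\frac{2^{k-1}-1}{2^k-1}=0,\ \frac13,\ \frac37,\ \frac7{15},\ \dots\qquad(k=1,2,3,4,\dots).
\end{equation}
The hazards need not be continuous. The exponent is set by the composition of the sets, and each increase of $k$ by one roughly halves its distance from $1/2$. Theorem~\ref{th2} shows that the root-$n$ rate remains out of reach under the narrower assumption of conditionally independent censoring times. In this sense the model has no counterpart of the stratified partial likelihood. Theorem~\ref{th3} treats pairs, quantitative covariates and studies without drop-out.

Our estimator does not use the condition of \cite{CC,MSZ} that follow-up covers the support of $T$. Ding and Nan \cite{DN} removed the corresponding condition in censored linear regression by a different device, an unbounded covariate.

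Several ideas used here have antecedents. We use the increments of Aalen's additive regression \cite{Aa}. The search for moments free of a fixed effect is Bonhomme's functional differencing \cite{Bo}, and Dhaene and Weidner \cite{DW} study approximate versions for discrete panel data. In binary panel models, Chamberlain \cite{Ch} found identification with zero information, and Honor\'e and Kyriazidou \cite{HK} used shrinking windows. The exponents (\ref{rk}) also govern the average regret of bandit algorithms restricted to $k$ batches \cite{PRCS,GHRZ}. Our window widths balance successive errors in the same way as the batch sizes there, although the statistical problems differ.

Section 2 constructs the estimating equation and states the theorems. Section 3 applies them to common matched designs, and Section 4 discusses their limits. All proofs are collected in the Appendix.

\section{Estimating Equations and Theoretical Results}

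The cohort consists of $n$ independent and identically distributed sets of $K\ge2$ members. We describe one set and write $\Pn$ for the average over sets. Member $i$ has a covariate $Z_i\in\mathbb R^d$, and the configuration $\bZ=(Z_1,\dots,Z_K)$ has law $Q$. The set carries an unobserved random function $m$, which may depend on $\bZ$ in any way. Given $(\bZ,m)$, member $i$ has mean residual life $m(t)\exp(\beta^\T Z_i)$. With $\theta_i=\theta_i(\beta)=\exp(-\beta^\T Z_i)$, the corresponding hazard is
\begin{equation}\label{haz}
\lambda_i(t)=a(t)+\theta_i b(t),\qquad a=\frac{m'}{m},\quad b=\frac1m,\qquad\text{so that}\quad b'=-ab.
\end{equation}

Follow-up ends at a fixed time, taken to be $1$. Let $N_i(t)$ and $N_i^c(t)$ count the observed failure and the drop-out of member $i$. Let $Y_i(t)$ be the at-risk indicator and $\delta_i=N_i(1)$. We call these processes the history of the set, and we call $\bZ$ together with the history the complete data. Let $\cG_t$ be generated by $\bZ$, $m$ and the history up to $t$. The following conditions are used throughout.

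\begin{enumerate}
\item[C1] The $Z_i$ are bounded, and $\beta$ lies in a compact set $\cB$ with nonempty interior.
\item[C2] On $[0,1]$, the function $m$ is Lipschitz, with $L^{-1}\le m\le L$ and $|m'|\le L$.
\item[C3] The processes $N_i,N_i^c$, $i\le K$, have no common jumps. Their $\cG_t$-intensities are $Y_i\lambda_i$ and $Y_i\gamma_i$, where $\gamma_i$ is predictable and $0\le\gamma_i\le L$.
\item[C4] The history is always observed, and $Z_i$ is observed when $\delta_i=1$ or $\xi_i=1$. The subcohort indicators $\xi_i$ are Bernoulli variables with known mean $p\in(0,1]$, independent of each other and of everything else.
\end{enumerate}

Condition C3 allows drop-out to depend on the unknown baseline and on earlier events, as when one sibling leaves a study after the death of another. Under C4, the weight
\[
W=\prod_{i=1}^K\{\delta_i+(1-\delta_i)\xi_i/p\}
\]
is bounded, has conditional mean one given the complete data, and vanishes unless all of $\bZ$ is observed.

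Let $\cP(\beta)$ be the class of laws satisfying C1--C4 with the given $Q$, $L$ and $p$. Let $\cP^{\ind}(\beta)$ be the subclass in which each $\gamma_i(t)$ depends only on $(t,\bZ,m)$. This subclass corresponds to failure and censoring times that are all independent given $(\bZ,m)$. The minimax risk is
\[
R_n(\cP)=\inf_{\check\beta}\ \sup_{\beta\in\cB}\ \sup_{P\in\cP(\beta)}\E_P\|\check\beta-\beta\|,
\]
and $R_n(\cP^{\ind})$ is defined in the same way. We say that $\beta$ is not identified in a class if two different values of $\beta$ can give the same law of the complete data.

Our main case is the comparison of $d+1$ exposure levels.

\begin{enumerate}
\item[C5] Each $Z_i$ is either $0$ (level $0$) or the $l$th coordinate vector (level $l$) for some $l\le d$. With positive probability a set contains all levels. For every $\beta\in\cB$, the numbers $0,\beta_1,\dots,\beta_d$ are distinct.
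\end{enumerate}

Under C5, let $k(\mathbf z)$ be $K$ minus the size of the largest group of members with a common level, and put
\[
k=\max\{k(\mathbf z):Q(\{\mathbf z\})>0\},\qquad \vartheta(\beta)=(1,e^{-\beta_1},\dots,e^{-\beta_d})^\T .
\]
For a binary exposure, $k(\mathbf z)$ is the size of the smaller group.

The difficulty can be seen from the identity $a+\theta_ib=(a-sb)+(\theta_i+s)b$. Hazards at a single time cannot distinguish $\vartheta$ from $\vartheta+s\one$. Only the relation $b'=-ab$ can do so. That relation involves a product of hazards at one instant, whereas two events never occur at the same instant. For $k\ge2$ we overcome this in two steps.

First, we estimate $a$ and $b$ within a set. Call a failure or a drop-out an exit. Let $\sigma_0=0$, and let $\sigma_j$ be the time of the $j$th exit, with $\sigma_j=\infty$ if it does not occur before time $1$. If $k(\bZ)=k$ and $1\le j\le k$, at least two levels are at risk just before $\sigma_j$. Define
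\[
A_j=\operatorname{ave}\frac{\theta_i\,\Delta N_l(\sigma_j)-\theta_l\,\Delta N_i(\sigma_j)}{\theta_i-\theta_l},\qquad
B_j=\operatorname{ave}\frac{\Delta N_i(\sigma_j)-\Delta N_l(\sigma_j)}{\theta_i-\theta_l},
\]
where the averages run over the pairs $\{i,l\}$ at risk with different levels. At the true $\beta$, the compensators of these increments on $(\sigma_{j-1},\sigma_j]$ are $a\,dt$ and $b\,dt$.

Let $j<k$, and let $\phi$ be a Lipschitz function chosen at $\sigma_j$ that vanishes from time $1$ on. Integrating $(\phi b)'=\phi'b-\phi ab$ gives
\begin{equation}\label{rec}
\phi(\sigma_j)b(\sigma_j)=\E\big[-\phi'(\sigma_{j+1})B_{j+1}+\phi(\sigma_{j+1})(1+A_{j+1})\,b(\sigma_{j+1})\,\big|\,\cG_{\sigma_j}\big].
\end{equation}
Thus the unknown value of $b$ at one exit is expressed through its value at the next.

Next, we iterate (\ref{rec}) over windows that shrink very quickly. For $0<h\le1/4$, put $H_0=1$ and
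\begin{equation}\label{hj}
h_j=h^{2^{j-1}},\qquad H_j=h_1\cdots h_j=h^{2^j-1},\qquad\text{so that}\quad h_j=hH_{j-1}\quad(j\ge1).
\end{equation}
Let $\phi_0(t)=t(1/2-t)_+$. For $j\ge1$ and $t\ge\sigma_j$, let $\phi_j(t)=\{1-(t-\sigma_j)/h_j\}_+$. Define
\[
w_0=I\{k(\bZ)=k\},\qquad w_{j+1}=w_j\,\phi_j(\sigma_{j+1})(1+A_{j+1}),
\]
\begin{equation}\label{U}
U(\beta)=-\sum_{j=0}^{k-1}w_j\,\phi_j'(\sigma_{j+1})B_{j+1}.
\end{equation}
Any term evaluated at an infinite exit time is zero. For example, when $k=2$,
\[
U(\beta)=w_0\Big\{-\phi_0'(\sigma_1)B_1+\phi_0(\sigma_1)(1+A_1)B_2\,\frac{I(\sigma_2-\sigma_1<h)}{h}\Big\}.
\]

With more than two levels, further equations are needed. For a set containing all levels, let $v_l$ be the indicator that the first exit is a failure at level $l$, divided by the number of members at that level. For other sets let $v_l=0$. Let $V(\beta)$ be the residual of $v=(v_0,\dots,v_d)^\T$ after orthogonal projection on the span of $\one$ and $\vartheta(\beta)$. For a binary exposure $V=0$. The proposed estimator is
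\begin{equation}\label{est}
\hat\beta\in\operatorname*{arg\,min}_{\beta\in\cB}\ \big\{|\Pn WU(\beta)|+\|\Pn WV(\beta)\|\big\}.
\end{equation}

Below, $c$ and $C$ denote positive constants that depend only on $K,L,p,Q$ and $\cB$. The constant $L_0$ depends only on $\cB$ and the bound on the covariates. The requirement $L\ge L_0$ ensures that the class contains the laws used in the lower bounds.

\begin{theorem}\label{th1}
Assume C1--C5, and let $r_k$ be given by (\ref{rk}).

\noindent(i) If $k\ge2$ and $h=\frac14n^{-1/(2^k-1)}$, then
\[
\sup_{\beta\in\cB}\ \sup_{P\in\cP(\beta)}\E_P\|\hat\beta-\beta\|\le Cn^{-r_k}.
\]
(ii) If $L\ge L_0$, then $R_n(\cP)\ge cn^{-r_k}$, even when $p=1$. If moreover $k=1$, then $\beta$ is not identified in $\cP^{\ind}$.

\noindent(iii) Let $d=1$ and $k\ge2$. Fix a law in $\cP(\beta_*)$, with $\beta_*$ interior to $\cB$ and with failure hazards bounded below by a positive constant. If $nh^{2^k-1}\to0$ and $nh^{2^{k-1}-1}\to\infty$, then
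\[
\frac{\hat\beta-\beta_*}{\hat s}\to N(0,1)\ \text{ in distribution},\qquad
\hat s^2=\frac{\Pn\{WU(\hat\beta)\}^2}{n\{\Pn W\dot U(\hat\beta)\}^2},
\]
where $\dot U=\partial U/\partial\beta$. The standard error $\hat s$ is of order $(nh)^{-1/2}$ in probability.
\end{theorem}

For $k\ge2$, the lower bound in (ii) uses drop-out that responds to earlier events in the set. Such dependence is not what rules out the root-$n$ rate.

\begin{theorem}\label{th2}
Assume C1--C5 and $L\ge L_0$. For every set size $K$, and even when $p=1$,
\[
n^{1/2}R_n(\cP^{\ind})\to\infty .
\]
\end{theorem}

The last theorem describes the neighbouring cases. For $K\ge3$, let $D(\beta,\tilde\beta)$ be the vector of all $3\times3$ minors of the matrix with rows $(1,\theta_i(\beta),\theta_i(\tilde\beta))$, $i\le K$.

\begin{theorem}\label{th3}
Assume C1--C4.

\noindent(i) If $K=2$ and $L\ge L_0$, then $\beta$ is not identified in $\cP^{\ind}$, whatever the law $Q$.

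\noindent(ii) Let $K\ge3$. Then $R_n(\cP)\le Cn^{-1/2}$ provided that
\begin{equation}\label{det}
\E\|D(\beta,\tilde\beta)\|^2\ge c\|\beta-\tilde\beta\|^2\qquad(\beta,\tilde\beta\in\cB).
\end{equation}
Suppose that $0\notin\cB$. Then (\ref{det}) holds if $(Z_1,Z_2,Z_3)$ has a Lebesgue density. It also holds if $d=1$ and a set contains three distinct covariate values with positive probability.

\noindent(iii) Assume C5 with $d=1$ and $k\ge2$. Over the subclass with no drop-out, $\gamma_i\equiv0$, the minimax risk is at most $Cn^{-1/2}$.
\end{theorem}

Estimators for parts (ii) and (iii) are constructed in their proofs.

\section{Examples of Matched Designs}

Table~\ref{tab} lists some consequences of the theorems. The last two rates cannot be improved, because the classes contain the exponential regression model.

\begin{table}[ht]
\centering
\caption{Minimax rates under the conditions of Theorems \ref{th1} and \ref{th3}}\label{tab}
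\medskip
\begin{tabular}{lcc}
\hline\hline
Composition of a set & $k$ & Rate\\
\hline
A pair, with any covariates & & not identified\\
One exposed, any number unexposed & 1 & not identified\\
Two exposed, at least two unexposed & 2 & $n^{-1/3}$\\
Three exposed, at least three unexposed & 3 & $n^{-3/7}$\\
Four exposed, at least four unexposed & 4 & $n^{-7/15}$\\
Three treatments, one member on each & 2 & $n^{-1/3}$\\
Three doses with a log-linear effect & & $n^{-1/2}$\\
Two exposed, two unexposed, no drop-out & 2 & $n^{-1/2}$\\
\hline
\end{tabular}
\end{table}

Adding members to the larger exposure group never changes the exponent. A set with one exposed and twenty unexposed members can leave $\beta$ unidentified, while two of each always suffice. In a cohort of sibships where the exposure is unknown until it is assayed, every binary configuration will usually be possible, and then $k=\lfloor K/2\rfloor$.

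The subcohort fraction affects only the constants, although $W$ can be as large as $p^{-K}$. This cost is avoidable. All our estimating functions vanish on a set without a failure. Measuring every member of each set that contains a case, and taking $W=1$, therefore reproduces the complete-data estimators exactly.

\section{Concluding Remarks}

We have found the minimax rate for comparing exposure groups in the proportional mean residual life model with set-specific baselines, together with an estimating equation that attains it. The results have the following limits.

For $k\ge2$, the exact rate in the smaller class $\cP^{\ind}$ is not determined. Its risk is at most $Cn^{-r_k}$ and is of larger order than $n^{-1/2}$. The negative results concern finite follow-up. If all lifetimes are seen in full, pairs satisfy $\E(\theta_1T_1-\theta_2T_2\mid\bZ,m)=0$. The positive results use the proportionality assumption to learn about life expectancy beyond follow-up, where that assumption cannot be checked.

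Finally, $K$ is fixed, and the constants are not uniform as the effects or the event rate tend to zero. We have not optimized the constants or studied finite samples numerically.

\section{Appendix}

By C1--C3, the total exit intensity is bounded. Hence
\begin{equation}\label{gap}
\Pr(\sigma_{j+1}-\sigma_j\le x\mid\cG_{\sigma_j})\le Cx\ \text{ on }\{\sigma_j<\infty\},\qquad \Pr(\sigma_1=\infty\mid\cG_0)\ge c.
\end{equation}
The lower bounds use Le Cam's inequality \cite[Theorem 2.2]{Ts} in the following form. Suppose that $\beta$ and $\tilde\beta$ admit complete-data laws for one set whose Kullback--Leibler divergence satisfies $n\,\KL\le1$. Then the minimax risk is at least $c\|\beta-\tilde\beta\|$. This remains true under C4, because sampling cannot increase the divergence.

\medskip
\noindent\textit{Proof of Theorem \ref{th1}(i).}
Let $\beta_*$ be the true value and let $\beta\in\cB$. Decompose
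\begin{equation}\label{dec}
\vartheta(\beta_*)=\alpha\one+\rho\,\vartheta(\beta)+r,\qquad r\perp\one,\quad r\perp\vartheta(\beta).
\end{equation}
By C5 and compactness, the entries of $\vartheta(\beta)$ are uniformly separated. Hence $\alpha,\rho,A_j,B_j$ and $w_j$ are bounded. By (\ref{haz}) and (\ref{dec}), the increments $A_{j+1}$ and $B_{j+1}$, computed at $\beta$, have compensator densities
\begin{equation}\label{comp}
a+\alpha b+O(\|r\|)\qquad\text{and}\qquad \rho b+O(\|r\|)
\end{equation}
on $(\sigma_j,\sigma_{j+1}]$.

For $j\ge1$, the weight $w_j$ vanishes outside the event
\[
E_j=\{\sigma_1<1/2,\ \ \sigma_{l+1}-\sigma_l<h_l\text{ for }1\le l<j\},
\]
and $\Pr(E_j)\le CH_{j-1}$ by (\ref{gap}). Since $\sum_lh_l<1/2$, the function $w_j\phi_j$ vanishes before time $1$.

We first compute the mean of $U$. Put $\mu_0=0$ and $\mu_j=\E\{w_jb(\sigma_j)\}$ for $j\ge1$. On every path,
\[
w_j\phi_j(\sigma_{j+1})b(\sigma_{j+1})-w_j\phi_j(\sigma_j)b(\sigma_j)=w_j\int_{\sigma_j}^{\sigma_{j+1}}(\phi_j'b-\phi_jab)\,dt .
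\]
The function $b$ is $\cG_0$-measurable and $\int|\phi_j'|\le1$, so (\ref{comp}) gives
\begin{align*}
\E\{w_j\phi_j(\sigma_{j+1})b(\sigma_{j+1})A_{j+1}\}&=\E\Big\{w_j\int_{\sigma_j}^{\sigma_{j+1}}\phi_jb\,(a+\alpha b)\,dt\Big\}+O(\|r\|),\\
\E\{w_j\phi_j'(\sigma_{j+1})B_{j+1}\}&=\rho\,\E\Big\{w_j\int_{\sigma_j}^{\sigma_{j+1}}\phi_j'b\,dt\Big\}+O(\|r\|).
\end{align*}
We have $\phi_0(0)=0$, and $\phi_j(\sigma_j)=1$ for $j\ge1$. The last three displays therefore imply
\[
\rho(\mu_{j+1}-\mu_j)=\E\{w_j\phi_j'(\sigma_{j+1})B_{j+1}\}+\alpha\rho\,\E\Big\{w_j\int_{\sigma_j}^{\sigma_{j+1}}\phi_jb^2dt\Big\}+O(\|r\|).
\]
Sum over $j=0,\dots,k-1$. The last expectation is $O(h)$ for $j\ge1$, and $|\mu_k|\le C\Pr(E_k)\le CH_{k-1}$. Thus
\begin{equation}\label{mean}
\E U(\beta)=\alpha\rho\{J+O(h)\}+O(H_{k-1}+\|r\|),\qquad J=\E\Big\{w_0\int_0^{\sigma_1}\phi_0b^2dt\Big\}\ge c.
\end{equation}

Similarly, $\E v=c_1\one+c_2\vartheta(\beta_*)$. Here $c_2\ge c$ is the expectation of $\int_0^{\sigma_1\wedge1}b\,dt$ over the event that all levels are present. Hence $\E V(\beta)=c_2r$.

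Put $M(\beta)=|\E U(\beta)|+\|\E V(\beta)\|$. For small $h$, we have shown that
\[
|\alpha\rho|+\|r\|\le C\{M(\beta)+H_{k-1}\},\qquad M(\beta_*)\le CH_{k-1}.
\]
Subtracting two coordinates of (\ref{dec}) gives $|\rho|+\|r\|\ge c$. As $\alpha$ is bounded, it follows that $|\alpha|\le C(|\alpha\rho|+\|r\|)$. The coordinate of level $0$ gives $|1-\rho|\le|\alpha|+\|r\|$. Hence $\|\vartheta(\beta_*)-\vartheta(\beta)\|\le C(|\alpha|+\|r\|)$, and so
\begin{equation}\label{sep}
\|\beta-\beta_*\|\le C\{M(\beta)+H_{k-1}\}.
\end{equation}

It remains to bound the sampling error. Split the $j$th term of (\ref{U}) according to the configuration and to the identities and kinds of the first $j+1$ exits. Indexing these finitely many possibilities by $e$, we obtain
\begin{equation}\label{split}
WU(\beta)=\sum_{j,e}g_{je}(\beta)X_{je}.
\end{equation}
The $g_{je}$ are nonrandom, bounded, smooth and free of $h$, and the $X_{je}$ are free of $\beta$. The $X_{0e}$ are bounded, and $|X_{je}|\le Ch_j^{-1}I(E_{j+1})$ for $j\ge1$. By (\ref{hj}), for $j\ge1$,
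\begin{equation}\label{mom}
\E|X_{je}|\le C,\qquad \E X_{je}^2\le CH_j/h_j^2=C/h .
\end{equation}
Therefore $\E\sup_\beta|\Pn WU(\beta)-\E U(\beta)|\le C(nh)^{-1/2}$. The corresponding error for $V$ is at most $\E\|\Pn Wv-\E v\|\le Cn^{-1/2}$.

The definition (\ref{est}) now gives $\E M(\hat\beta)\le M(\beta_*)+C(nh)^{-1/2}$. With (\ref{sep}),
\begin{equation}\label{risk}
\E\|\hat\beta-\beta_*\|\le C\big\{h^{2^{k-1}-1}+(nh)^{-1/2}\big\}.
\end{equation}
If $h$ is not small, (\ref{risk}) holds because $\cB$ is bounded. The stated choice of $h$ makes both terms of order $n^{-r_k}$. \qed

\medskip
For the lower bound we construct drop-out that conceals a change in $\beta$. Concealment is exact until the first exit. Each exit then opens a discrepancy, which selective drop-out closes within a short window.

\begin{lemma}\label{lem1}
Fix a configuration and $\beta,\tilde\beta\in\cB$, and write $\tilde\theta_i=\theta_i(\tilde\beta)$. Suppose that, for some $1\le q<K$, members $q+1,\dots,K$ have the same covariate and
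\[
\theta_i/\theta_K=1+\omega_i,\qquad \tilde\theta_i/\tilde\theta_K=1+(1+\varepsilon)\omega_i\qquad(i\le q).
\]
There is a constant $c_0>0$ with the following property. If $L\ge L_0$, $h\le1/4$ and $|\varepsilon|\le c_0H_{q-1}$, there are conditional laws $P$ and $\tilde P$ satisfying C2 and C3, with parameters $\beta$ and $\tilde\beta$, whose histories satisfy
\[
\KL(P,\tilde P)\le C\varepsilon^2h .
\]
If $q=1$, the divergence is zero and the $\gamma_i$ do not depend on the history.
\end{lemma}

\begin{proof}
\emph{Two types of set.} Put $b_1(t)=1$ and $b_2(t)=(1+e^t)^{-1}$ on $[0,1]$, and hold both constant afterwards. In a set of type $l\in\{1,2\}$, the baseline is $\theta_K/b_l$ under $P$ and $\tilde\theta_K/b_l$ under $\tilde P$. These functions are positive, nondecreasing and eventually constant. All their positive multiples are therefore mean residual life functions, and C2 holds for large $L_0$.

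Both types satisfy $(1/b_l)'+1=1/b_l$ on $[0,1]$. Members $q+1,\dots,K$ thus have hazard $1$ under both types and both laws. We let them never drop out, and no other intensity will depend on them. They contribute nothing to the divergence and are ignored from now on. In this proof, $\sigma_j$ and $\phi_j$ refer to the exits of members $1,\dots,q$.

Member $i\le q$ has hazard $1+\omega_ib_l$ under $P$ and $1+(1+\varepsilon)\omega_ib_l$ under $\tilde P$. These hazards lie in $[c,C]$. Define
\[
\nu=b_1-b_2\in[1/2,1],\qquad g(t,x)=b_2(t)+x\nu(t),\qquad \bar Y=\sum_{i\le q}Y_i,
\]
\[
F_\varepsilon(t,x)=-(1+\varepsilon)x(1-x)\nu(t)\sum_{i\le q}Y_i(t)\omega_i,\qquad
G_{\varepsilon i}(t,x)=\frac{x\{1+(1+\varepsilon)\omega_i\}}{1+(1+\varepsilon)\omega_i\,g(t,x)}.
\]
Both $F_\varepsilon$ and $G_{\varepsilon i}$ are uniformly Lipschitz in $(\varepsilon,x)$ for small $\varepsilon$ and $x\in[0,1]$.

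We use Bayes' rule in the following form. Suppose that each possible exit has intensity $\lambda^{(l)}$ under type $l$. The posterior log-odds of type 1 have derivative $-\sum(\lambda^{(1)}-\lambda^{(2)})$ between exits, and jump by $\log(\lambda^{(1)}/\lambda^{(2)})$ at an exit. The intensity given only the history is the posterior mean of $\lambda^{(l)}$.

\emph{The law $P$.} The two types are equally likely, and $\gamma_i=1$ for $i\le q$. Let $\pi_t$ be the posterior probability of type 1. It satisfies $\pi'=F_0(t,\pi)$ between exits. It jumps to $G_{0i}(t,\pi_{t-})$ when member $i$ fails, and it does not jump at a drop-out. Its log-odds are bounded, so $\pi_t\in[3\eta,1-3\eta]$ along every history, for a constant $\eta>0$.

\emph{The law $\tilde P$.} We first define a function $\tilde\pi$ of the history, and then choose the drop-out so that $\tilde\pi$ is the posterior. Link $\tilde\pi$ to a discrepancy $\zeta$ by
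\begin{equation}\label{zeta}
(1+\varepsilon)g(t,\tilde\pi_t)=g(t,\pi_t)+\zeta_t,\qquad\text{that is,}\qquad
\tilde\pi=\frac{\pi+(\zeta-\varepsilon b_2)/\nu}{1+\varepsilon}.
\end{equation}
Set $\zeta_t=0$ before $\sigma_1$. For $1\le j<q$, set $\zeta_t=\zeta_{(j)}\phi_j(t)$ on $[\sigma_j,\sigma_{j+1})$, where $\zeta_{(j)}$ is determined below. Between exits, and while $\bar Y\ge1$, define $u$ by
\begin{equation}\label{drift}
\tilde\pi'=F_\varepsilon(t,\tilde\pi)-\bar Yu.
\end{equation}
We use left limits and left derivatives here, so that $u$ is predictable. At an exit time $t=\sigma_j$, let $\tilde\pi$ jump to
\begin{equation}\label{jump}
G_{\varepsilon i}(t,\tilde\pi_{t-})\ \text{ if member $i$ fails},\qquad \tilde\pi_{t-}+u_t\ \text{ if a member drops out}.
\end{equation}
Through (\ref{zeta}), this determines $\zeta_{(j)}$ and completes the recursion. Put $\zeta_{(j)}=0$ if $\sigma_j=\infty$.

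Equation (\ref{zeta}) gives
\[
|\tilde\pi-\pi|\le C(|\varepsilon|+|\zeta|),\qquad
|\zeta|\le C(|\varepsilon|+|\tilde\pi-\pi|),\qquad
|\tilde\pi'-\pi'|\le C(|\varepsilon|+|\zeta|+|\zeta'|).
\]
As long as $\tilde\pi\in[0,1]$, comparing (\ref{drift}) with $\pi'=F_0(t,\pi)$ shows that $|u|\le C(|\varepsilon|+|\zeta|+|\zeta'|)$. Comparing (\ref{jump}) with the jumps of $\pi$ then gives
\begin{equation}\label{casc}
|\zeta_{(1)}|\le C|\varepsilon|,\qquad
|\zeta_{(j+1)}|\le C\Big\{|\varepsilon|+\frac{|\zeta_{(j)}|}{h_j}\,I(\sigma_{j+1}-\sigma_j\le h_j)\Big\}.
\end{equation}

By induction over the exits, $|\zeta_{(j)}|\le C|\varepsilon|/H_{j-1}$, and $|\tilde\pi-\pi|+|u|\le C|\varepsilon|/H_j$ between $\sigma_j$ and $\sigma_{j+1}$. The constants do not depend on $c_0$. Choose $c_0$ so that the last bound is at most $\eta$ for all $j\le q-1$. Then $\tilde\pi\in[2\eta,1-2\eta]$ at each stage, which justifies the next stage of the induction.

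Under $\tilde P$, give type 1 the prior probability $\tilde\pi_0$. For $i\le q$, take
\[
\gamma_i(t)=1+\frac{u_t}{\tilde\pi_{t-}}\ \text{ in type 1},\qquad
\gamma_i(t)=1-\frac{u_t}{1-\tilde\pi_{t-}}\ \text{ in type 2}.
\]
These intensities lie in $[1/2,3/2]$, so C3 holds. Their difference is $u/\{\tilde\pi(1-\tilde\pi)\}$. By (\ref{drift}) and (\ref{jump}), the log-odds of $\tilde\pi$ have exactly the initial value, derivative and jumps required by Bayes' rule. Hence $\tilde\pi$ is the posterior under $\tilde P$.

\emph{The divergence.} Given the history alone, the drop-out intensity of a member at risk is $1$ under both laws. The failure intensities are $\bar\lambda_i=1+\omega_ig(t,\pi)$ under $P$ and, by (\ref{zeta}), $\bar\lambda_i+\omega_i\zeta$ under $\tilde P$. Both lie in $[c,C]$.

We apply the likelihood formula for counting processes \cite[Section II.7]{ABGK} and the inequality $x\log(x/y)-x+y\le(x-y)^2/y$. This gives
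\[
\KL(P,\tilde P)\le C\,\E_P\int_0^{\sigma_q\wedge1}\zeta_t^2\,dt\le C\sum_{j=1}^{q-1}h_j\,\E_P\zeta_{(j)}^2 .
\]
By (\ref{casc}) and (\ref{gap}), $\E_P\zeta_{(j+1)}^2\le C(\varepsilon^2+h_j^{-1}\E_P\zeta_{(j)}^2)$. Hence $\E_P\zeta_{(j)}^2\le C\varepsilon^2/H_{j-1}$. Since $h_j/H_{j-1}=h$, the stated bound follows.

If $q=1$, the sum is empty, and $u$ and $\tilde\pi$ are nonrandom functions while member 1 is at risk.
\end{proof}

\noindent\textit{Proof of Theorem \ref{th1}(ii).}
Fix an interior point $\beta$ of $\cB$. For small $s>0$, define $\beta^s\in\cB$ by
\begin{equation}\label{bs}
\vartheta(\beta^s)=\frac{\vartheta(\beta)+s\one}{1+s}.
\end{equation}
Since $\vartheta(\beta)\ne\one$, we have $\|\beta^s-\beta\|\ge cs$.

In each configuration $\mathbf z$, label the members so that a largest group comes last, and let $q=k(\mathbf z)\le k$. If $q=0$, give every member a unit exponential lifetime and no drop-out under both parameters. If $q\ge1$, the hypothesis of Lemma~\ref{lem1} on the risk scores holds for $\tilde\beta=\beta^s$, with $1+\varepsilon=\theta_K/(\theta_K+s)$. In particular, $|\varepsilon|\le Cs$.

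Take $h=\frac14n^{-1/(2^k-1)}$ and $s=c_3H_{k-1}$, with $c_3$ small. Since $H_{k-1}\le H_{q-1}$, the lemma applies in every configuration with $q\ge1$. Averaging over $Q$ gives
\[
n\,\KL\le Cns^2h=Cc_3^2\,nh^{2^k-1}\le1 .
\]
Le Cam's inequality yields $R_n(\cP)\ge cH_{k-1}\ge cn^{-r_k}$. When $k=1$, the two laws belong to $\cP^{\ind}$ and give the same complete-data distribution. \qed

\medskip
\noindent\textit{Proof of Theorem \ref{th1}(iii).}
Constants may now depend on the fixed law. The conditions imply $h\to0$ and $nh\to\infty$, so $\hat\beta$ is consistent by (\ref{risk}).

Here $r=0$, $\rho=(e^{-\beta_*}-1)/(e^{-\beta}-1)$ and $\alpha=1-\rho$. By (\ref{mean}), $\E U(\beta)$ converges uniformly to $J\rho(1-\rho)$. This limit vanishes at $\beta_*$ and has derivative $J_1=Je^{-\beta_*}/(1-e^{-\beta_*})\ne0$ there. By (\ref{split}) and (\ref{mom}), the second derivatives of $\E U$ are uniformly bounded near $\beta_*$. Its first derivatives therefore converge uniformly there as well.

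The same two displays show that $\Pn WU-\E U$ and its derivative tend uniformly to zero in probability near $\beta_*$. With probability tending to one, $\Pn WU$ has a root, and so $\hat\beta$ is a root. The mean value theorem gives
\[
\hat\beta-\beta_*=-\frac{\Pn WU(\beta_*)}{J_1+o_p(1)},\qquad \Pn W\dot U(\hat\beta)=J_1+o_p(1).
\]

Let $\Sigma_n=\E\{WU(\beta_*)\}^2$. By (\ref{mom}), $\Sigma_n\le C/h$. For a lower bound, consider the event on which $w_0=1$ and the following occur. The first exit is a failure in $[1/8,3/8]$ at the level with the smaller $\theta$. The second exit is a failure less than $h$ later, and there is no further exit. This event has probability at least $ch$. On it, $A_1>0$ and $|B_2|\ge c$, so $|U(\beta_*)|\ge c/h$ for small $h$. Hence $\Sigma_n\ge c/h$.

The standardized bias satisfies
\[
(n/\Sigma_n)^{1/2}|\E U(\beta_*)|\le C(nh^{2^k-1})^{1/2}\to0.
\]
Since $|WU|\le C/h_{k-1}$, we also have
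\[
\frac{\{WU(\beta_*)\}^2}{n\Sigma_n}\le\frac{C}{nh^{2^{k-1}-1}}\to0 .
\]
Lindeberg's theorem gives $(n/\Sigma_n)^{1/2}\Pn WU(\beta_*)\to N(0,1)$, and Chebyshev's inequality gives $\Pn\{WU(\beta_*)\}^2/\Sigma_n\to1$ in probability. By (\ref{split}), replacing $\beta_*$ by $\hat\beta$ changes the root mean square of $WU$ by $O_p(|\hat\beta-\beta_*|h^{-1/2})=o_p(\Sigma_n^{1/2})$. The assertions follow. \qed

\medskip
For Theorem~\ref{th2}, fix a configuration, an interior point $\beta$ of $\cB$, and $\ell=2\max_i\theta_i$. Let $P_0$ be the following reference law. The exit times $X_i$ are independent exponential variables with rate $\ell$, truncated at $1$. If $X_i<1$, an independent fair coin determines $\delta_i$. For bounded, possibly complex, functions $a$ and $b$, put $\lambda_i=a+\theta_ib$ and
\[
f[a,b]=\prod_{i:X_i<1}\frac2\ell\Big[\delta_i\lambda_i(X_i)+(1-\delta_i)\{\ell-\lambda_i(X_i)\}\Big].
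\]
Then $\E_{P_0}f[a,b]=1$. If $0\le\lambda_i\le\ell$, this is the density relative to $P_0$ of independent members with failure hazards $\lambda_i$ and drop-out hazards $\ell-\lambda_i$.

Let $\cO$ be a small open ball around the constant $1$ in the real space $C^1[0,1]$. For $b\in\cO$, write $a_b=-b'/b$. Then $f[a_b,b]$ is a conditional density allowed in $\cP^{\ind}(\beta)$, with baseline $1/b$ held constant after time $1$. We choose $\cO$ so small that these densities are uniformly bounded away from zero.

The next lemma says that no square-integrable moment condition can detect the constraint $b'=-ab$.

\begin{lemma}\label{lem2}
The closed linear span of $\{f[a_b,b]:b\in\cO\}$ in $L^2(P_0)$ contains $f[a,b]$ for all bounded real functions $a$ and $b$.
\end{lemma}

\begin{proof}
Let $\psi\in L^2(P_0)$ be orthogonal to the span, and put $\Psi(a,b)=\E_{P_0}(\psi f[a,b])$. We must show that $\Psi\equiv0$. Expanding the product gives
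\[
\Psi(a,b)=\sum_{j=0}^K\int_{[0,1]^j}\kappa_j(u;b)\prod_{i=1}^ja(u_i)\,du,\qquad
\kappa_j(u;b)=\sum_{l=0}^{K-j}\int_{[0,1]^l}\kappa_{jl}(u,t)\prod_{i=1}^lb(t_i)\,dt .
\]
The kernels $\kappa_{jl}$ are square integrable, because $\psi$ is square integrable and the $X_i$ are independent with bounded densities on $[0,1)$. We may take them symmetric in $u$. For almost every $u$, the map $\kappa_j(u;\cdot)$ is continuous on complex $L^2[0,1]$.

We first extend the hypothesis. For real $x_1,x_2\in C^1[0,1]$, put $x=z_1x_1+z_2x_2$. Then $\Psi(-x',e^x)$ is an entire function of $(z_1,z_2)$. It vanishes for small real arguments, and hence everywhere. Thus $\Psi(-b'/b,b)=0$ for every complex $C^1$ function $b$ without zeros on $[0,1]$.

Suppose that $\Psi\not\equiv0$. Let $j$ be the largest index for which $\kappa_j(u;\cdot)\not\equiv0$ on a set of $u$ of positive measure. Let $g$ be a complex polynomial without zeros on $[0,1]$, and let $\Gamma$ be a circle enclosing $[0,1]$. For $y\in\mathbb C^j$, put
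\[
b_y(t)=g(t)\prod_{i=1}^j(t-y_i).
\]
For $y\in\Gamma^j$, this function has no zeros on $[0,1]$, and
\[
-\frac{b_y'(t)}{b_y(t)}=-\frac{g'(t)}{g(t)}+\sum_{i=1}^j\frac1{y_i-t}.
\]

Multiply the identity $\Psi(-b_y'/b_y,b_y)=0$ by a polynomial $\chi(y)$, expand the factors $a(u_i)$, and integrate each $y_i$ around $\Gamma$. The function $\kappa_l(u;b_y)$ is a polynomial in $y$ for every $l$. A term with no factor of the form $1/(y_i-u_l)$ is therefore a polynomial in $y_i$, and it integrates to zero. At most $j$ factors $a$ occur, so in a surviving term each $y_i$ appears in exactly one denominator. Cauchy's formula and symmetry give
\[
\int_{[0,1]^j}\chi(u)\,\kappa_j(u;b_u)\,du=0 .
\]
As $\chi$ is arbitrary, $\kappa_j(u;b_u)=0$ for almost every $u$. For $j=0$, this reads $\kappa_0(g)=0$ and needs no integration.

Complex polynomials without zeros on $[0,1]$ are dense in $L^2[0,1]$. Indeed, adding a suitable small constant to a polynomial removes its zeros there. Let $g$ run through a countable dense family of such polynomials, and discard the union of the exceptional null sets. For fixed $u$, the functions $b_u=g\prod_i(\cdot-u_i)$ are then dense in $L^2[0,1]$, because the product is bounded and nonzero almost everywhere. By continuity, $\kappa_j(u;\cdot)\equiv0$ for almost every $u$. This contradicts the choice of $j$.
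\end{proof}

\noindent\textit{Proof of Theorem \ref{th2}.}
Let $\beta^s$ be given by (\ref{bs}). Under $\beta^s$, the baseline $1/\{(1+s)b\}$ gives the hazards $a_b+sb+\theta_ib$. Thus, for small $s$ and $b\in\cO$, the density $f[a_b+sb,b]$ is allowed in $\cP^{\ind}(\beta^s)$ and is bounded below by $c$.

Let $\dot f$ be the derivative of $f[s,1]$ at $s=0$. It has mean zero under $P_0$, and by Lemma~\ref{lem2} it lies in the closed span. Given $\eta>0$, there is therefore a finitely supported signed measure $\mu$ on $\cO$ with
\[
\Big\|\dot f-\int f[a_b,b]\,d\mu(b)\Big\|_{L^2(P_0)}\le\eta .
\]
Taking means shows that $|\mu(\cO)|\le\eta$. After subtracting this mass at $b=1$, we may assume that $\mu(\cO)=0$, with $C\eta$ in place of $\eta$.

Write $\mu=\mu_+-\mu_-$, where both parts have mass $M$. For $s<1/M$, consider
\[
f_s=(1-sM)f[0,1]+s\int f[a_b,b]\,d\mu_+,\qquad
\tilde f_s=(1-sM)f[s,1]+s\int f[a_b+sb,b]\,d\mu_- .
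\]
These are mixtures over baselines, allowed in $\cP^{\ind}(\beta)$ and $\cP^{\ind}(\beta^s)$ respectively. For fixed $\eta$, as $s\to0$,
\[
\tilde f_s-f_s=s\Big(\dot f-\int f[a_b,b]\,d\mu\Big)+O(s^2).
\]
Both densities are bounded below by a constant that is free of $\eta$. Their chi-squared divergence, and hence their Kullback--Leibler divergence, is at most $C\eta^2s^2$ for all small $s$.

Carry out this construction for each of the finitely many configurations, and take $s=c/(\eta n^{1/2})$. Le Cam's inequality gives $\liminf_n n^{1/2}R_n(\cP^{\ind})\ge c/\eta$. Since $\eta$ is arbitrary, the theorem follows. \qed

\medskip
\noindent\textit{Proof of Theorem \ref{th3}.}
(i) Take a nonzero interior point $\beta$ of $\cB$, and let $\tilde\beta=(1+s)\beta$. With $x=-\beta^\T(Z_1-Z_2)$, the hypothesis of Lemma~\ref{lem1} on the risk scores holds with
\[
q=1,\qquad \omega_1=e^x-1,\qquad \varepsilon=\frac{e^{(1+s)x}-e^x}{e^x-1},
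\]
where $\varepsilon=s$ if $x=0$. Since $x$ is bounded, $|\varepsilon|\le Cs$ uniformly in the configuration. For small $s>0$, the lemma gives equal conditional laws of the history. The construction is explicit and measurable in $\bZ$, so the complete-data laws are equal.

\smallskip
(ii) Let $S(\beta)$ be the vector of $3\times3$ minors of the matrix with rows $(1,\theta_i(\beta),\Delta N_i(\sigma_1))$. By (\ref{haz}) and linearity in the last column,
\[
\E\{S(\beta)\mid\bZ\}=\bar b(\bZ)D(\beta,\beta_*),\qquad
\bar b(\bZ)=\E\Big(\int_0^{\sigma_1\wedge1}b\,dt\ \Big|\ \bZ\Big)\ge c.
\]
For a unit vector $u$, put
\[
G(\beta,\tilde\beta,u)=\int_0^1\partial_uD\{\beta,\beta+t(\tilde\beta-\beta)\}\,dt,
\]
where $\partial_u$ is the directional derivative in the second argument. Since $D(\beta,\beta)=0$, we have $D(\beta,\tilde\beta)=\|\tilde\beta-\beta\|\,G(\beta,\tilde\beta,u)$ when $u$ is the direction of $\tilde\beta-\beta$.

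Let the estimator minimize
\[
\sup_{\tilde\beta\in\cB,\ \|u\|=1}\big|\Pn WS(\beta)^\T G(\beta,\tilde\beta,u)\big|
\]
over $\beta\in\cB$. The summands are bounded and uniformly Lipschitz in a bounded finite-dimensional parameter. The expected supremum of the sampling error is therefore at most $Cn^{-1/2}$ \cite[Example 19.7 and Corollary 19.35]{vdV}. The population criterion is zero at $\beta_*$. At any other $\beta$, taking $\tilde\beta=\beta_*$ and using (\ref{det}) shows that it is at least $c\|\beta-\beta_*\|$. This proves the risk bound.

Now suppose that $0\notin\cB$ and that (\ref{det}) fails. By compactness and the continuity of $G$, one of the triples of functions
\[
\big(1,\ e^{-\beta^\T z},\ e^{-\tilde\beta^\T z}\big)\ \text{ with }\beta\ne\tilde\beta,\qquad
\big(1,\ e^{-\beta^\T z},\ u^\T z\,e^{-\beta^\T z}\big)\ \text{ with }\|u\|=1,
\]
where $\beta,\tilde\beta\in\cB$, has all its minors at $Z_1,\dots,Z_K$ equal to zero almost surely.

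Each triple is linearly independent. Its determinant at $(z_1,z_2,z_3)$ is thus a nonzero analytic function, which vanishes only on a Lebesgue null set. If $d=1$, Rolle's theorem shows that a nontrivial combination of the three functions has at most two real zeros. The determinant is then nonzero at any three distinct points. Either sufficient condition leads to a contradiction.

\smallskip
(iii) Let $\theta=e^{-\beta_*}$ and $\Lambda(t)=\int_0^tb$. Given $(\bZ,m)$, the members are independent up to time $1$. The survival functions of the two levels are
\[
S_0=m(0)\,b\,e^{-\Lambda},\qquad S_1=m(0)\,b\,e^{-\theta\Lambda}.
\]
Put $I_l(t)=\int_0^tS_l$. Integration gives $I_0+mS_0=\theta I_1+mS_1=m(0)$. Eliminating $m(t)$,
\begin{equation}\label{elim}
I_0S_1-\theta I_1S_0=m(0)(S_1-S_0).
\end{equation}

In a set with $k(\bZ)\ge2$, choose two disjoint unexposed--exposed pairs by a fixed rule. Denote their failure times by $(T_0,T_1)$ and $(\tilde T_0,\tilde T_1)$. Define
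\[
F(t)=(T_0\wedge t)I(T_1>t),\qquad G(t)=(T_1\wedge t)I(T_0>t),\qquad \Delta(t)=I(\tilde T_1>t)-I(\tilde T_0>t).
\]
Put $F^\circ=F(\tfrac12)\Delta(1)-F(1)\Delta(\tfrac12)$, and define $G^\circ$ in the same way. Both are zero for other sets. By (\ref{elim}) and the conditional independence of the two pairs, $\E F^\circ=\theta\,\E G^\circ$.

For a set with $k(\bZ)\ge2$, we also have
\[
\E(G^\circ\mid\bZ,m)=\frac{m(0)}{1-\theta}\,(S_1-S_0)(\tfrac12)\,(S_1-S_0)(1)\,\big[\Phi\{\Lambda(\tfrac12)\}-\Phi\{\Lambda(1)\}\big],
\]
where
\[
\Phi(x)=\frac{\int_0^xe^{-y}e^{(1-\theta)y}\,dy}{\int_0^xe^{(1-\theta)y}\,dy}.
\]
The function $\Phi$ is a weighted average of $e^{-y}$ over $[0,x]$, so it is strictly decreasing. The two values of $S_1-S_0$ have the same sign. By C2, both $\Lambda(\frac12)$ and $\Lambda(1)-\Lambda(\frac12)$ lie in $[1/(2L),L/2]$. By C5, $\theta$ is bounded away from $1$. Compactness then gives $(1-\theta)\,\E G^\circ\ge c$.

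Since $WF^\circ$ and $WG^\circ$ are bounded, the minimizer over $\cB$ of $|\Pn W(F^\circ-e^{-\beta}G^\circ)|$ has risk at most $Cn^{-1/2}$. \qed

\end{document}
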